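\documentclass[12pt]{article}

\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=black,citecolor=black,urlcolor=blue}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newtheorem{defi}[thm]{Definition}
\newtheorem{alg}[thm]{Algorithm}

\renewcommand{\rho}{\varrho}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Dir}{\mathcal{E}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\gap}{gap}

\begin{document}

\title{Spectral gap and mixing time of simple slice sampling for smooth densities without convexity}
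\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study simple slice sampling for densities $\rho=e^{-H}$ on $\R^d$, where $H$ has a Lipschitz gradient and may have any number of local minima. Our constants depend exponentially on the square of a condition number $\kappa$, the product of the Lipschitz constant and the entropy power of the target. If $\kappa$ is bounded over all powers $\rho^\beta$, we prove that the spectral gap is of order $1/d$ uniformly in $\beta$ if and only if the variance of the log-density is $O(d)$ uniformly in $\beta$. With no assumption on that variance, for bounded $\kappa$ and large $d$, we prove that for most $\beta\in[1,2]$ the sampler for $\rho^\beta$ reaches a fixed accuracy in $O(d)$ steps from every point with a typical value of the density. This order is optimal. The same bound holds without tempering, from an explicit starting slice and with high probability over the data, for smooth posteriors of well-specified nonlinear inverse problems with log-concave prior and additive noise and $O(d)$ observations. The proofs rest on a convexity-type inequality for the level-set function which follows from smoothness.
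\end{abstract}

{\bf Classification. Primary: 65C40; Secondary: 60J22, 62F15, 82B26.}

\section{Introduction}

Many tasks in Bayesian statistics and statistical physics require samples from a distribution of which only an unnormalized density is available. Let $\rho=e^{-H}\colon\R^d\to(0,\infty)$ be integrable and let
\[
\pi({\rm d}x)=\frac{\rho(x)}{Z}\dd x,\qquad Z=\int_{\R^d}\rho(x)\dd x.
\]
We consider the simple slice sampler for $\pi$, see \cite{Ne03,RoRo99}.

\begin{alg}\label{alg:slice}
The transition from $X_n=x$ to $X_{n+1}$ has two parts:
\begin{enumerate}
\item Choose a height $T_n$ uniformly from $(0,\rho(x))$.
\item Choose $X_{n+1}$ uniformly from the slice $\{y\in\R^d\mid\rho(y)\geq T_n\}$.
\end{enumerate}
\end{alg}

The transition kernel $U_\rho$ of this Markov chain is reversible w.r.t.\ $\pi$. We measure its convergence by the total variation distance $\Vert\nu-\pi\Vert_{\rm tv}=\sup_B|\nu(B)-\pi(B)|$ and by the spectral gap
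\[
\gap(U_\rho):=1-\Vert U_\rho\Vert_{L_2^0(\pi)\to L_2^0(\pi)},
\]
where $L^0_2(\pi)$ consists of the square integrable functions with mean zero.

Uniform and geometric ergodicity, with first quantitative estimates, were established by Mira and Tierney \cite{MiTi02} and Roberts and Rosenthal \cite{RoRo99}. Natarovskii, Rudolf and Sprungk \cite{NRS21} showed that the spectral gap is determined by the level-set function $\ell_\rho(t)=\lambda_d(\{\rho\geq t\})$, where $\lambda_d$ is the Lebesgue measure. They proved $\gap(U_\rho)\geq1/(k+1)$ for $\ell_\rho$ in a class $\Lambda_k$ whose main requirement is concavity of $s\mapsto\log\ell_\rho^{-1}(s^k)$. This gives the bound $1/(d+1)$ for rotationally invariant log-concave densities, and it applies to some multimodal densities for which $\ell_\rho$ can be computed. The approach was extended to polar slice sampling and to multivariate $t$-distributions in \cite{RuSc24,Sc23}. Conditions on $\ell_\rho$ for Wasserstein ergodicity are given in \cite{Ha26}.

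The reduction to $\ell_\rho$ suggests that the number and position of the modes do not matter, and that a linear dependence on $d$ is the rule far beyond log-concavity. However, the bounds with polynomial dependence on $d$ that we know of rest on a concavity or monotonicity property connected with $\ell_\rho$, or on a formula for it. For a general non-convex $H$ neither is available. This leaves two questions:
\begin{enumerate}
\item Which property of a smooth, possibly multimodal, density decides whether the spectral gap is of order $1/d$?
\item Is convergence in order $d$ steps typical for such densities?
\end{enumerate}
Both bear on the hybrid slice samplers used in practice, which replace the second part of Algorithm~\ref{alg:slice} by a Markov step on the slice. Their analysis in \cite{LaRu14,PRSW24} takes an estimate for $U_\rho$ as its input.

To state our answers, call $\rho$ \emph{$L$-smooth} if $H$ is differentiable and $\nabla H$ is $L$-Lipschitz. With the entropy $h(\pi):=\E_\pi H+\log Z$ we define the condition number
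\[
\kappa(\rho):=L\exp\big(2h(\pi)/d\big).
\]
It is invariant under rescaling of $\R^d$ and at least $1$. Since Gaussians maximize the entropy for given covariance, $\kappa(\rho)\leq18L\,{\rm tr}({\rm Cov}\,\pi)/d$, which is at most $18L/m$ for $m$-strongly convex $H$. If $\pi$ is a mixture of $M$ distributions with ${\rm tr}({\rm Cov})\leq s^2d$, then $\kappa(\rho)\leq18Ls^2M^{2/d}$. Thus bounded $\kappa$ allows exponentially many modes at arbitrary distances.

For an inverse temperature $\beta>0$ we write $\pi_\beta$, $Z_\beta$, $\E_\beta$ and $\Var_\beta$ for the objects belonging to $\rho^\beta$, which is $\beta L$-smooth. The variance of the log-density, $\Var_\beta(\beta H)$, is known in physics as the heat capacity. Throughout, $C$ and $c$ are positive absolute constants which may change from line to line.

\textbf{First main result (Theorem~\ref{thm:gap}):}
Let $\rho$ be $L$-smooth with all powers $\rho^\beta$ integrable. If $\kappa(\rho^\beta)\leq\kappa$ for $\beta\leq1$ and the heat capacity is at most $Kd$ for all $\beta$, with $K\geq1$, then
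\[
\frac{e^{-C\kappa^2K}}{d}\leq\gap(U_\rho)\leq\frac1{1+\Var_\pi H}\leq\frac{C\kappa^2}{d}.
\]
Hence, when the condition number is bounded at all temperatures, the gap is of order $1/d$ at all temperatures exactly when the heat capacity is $O(d)$ at all temperatures. An exponentially small gap forces a heat capacity of order $d^2$ at some temperature, which is the signature of a first-order phase transition. The exponential dependence on $K$ is necessary, and the statement fails without smoothness.

\textbf{Second main result (Theorem~\ref{thm:most}):}
Here nothing is assumed about the heat capacity. Let $\rho$ be any $L$-smooth density with $\kappa(\rho)\leq\kappa$, fix $\delta,\eps>0$, and let $d$ be large enough in terms of $\kappa,\delta,\eps$. Then for all $\beta\in[1,2]$ outside a set of measure $\delta$,
\[
\Vert U_{\rho^\beta}^n(x,\cdot)-\pi_\beta\Vert_{\rm tv}\leq\eps\qquad\text{for }n\geq C(\kappa,\delta,\eps)\,d,
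\]
whenever $H(x)$ is within $O(\sqrt d)$ of its mean under $\pi_\beta$. The starting point may lie in any mode, even one of negligible mass. The order $d$ is optimal for each such target. Neither the exceptional temperatures nor the restriction on $H(x)$ can be removed.

\textbf{Third main result (Theorem~\ref{thm:bayes}):}
In a well-specified Bayesian model the temperature need not be changed. Consider $O(d)$ observations of a nonlinear function of the parameter, with log-concave prior and log-concave additive noise. Assume that the posterior is $L$-smooth and that $L$ times the entropy power of the prior is bounded. Then, for large $d$ and with high probability over the data, the sampler reaches any fixed accuracy in $O(d)$ steps. It can be started on a slice whose height depends only on the prior and the noise distribution.

All three results count steps of Algorithm~\ref{alg:slice}. They do not bound the cost of sampling uniformly from a slice. Their constants are exponential in $\kappa^2$ and are not optimized. The second and third also give bounds for hybrid slice samplers, see Remark~\ref{rem:hybrid}.

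The main new tool is Theorem~\ref{thm:three}. It shows that smoothness prevents the density of $-\log T_n$ from having peaks narrower than order $\sqrt d/\kappa$ in the relevant range. A deep valley between two peaks then requires a variance much larger than $d/\kappa^2$.

Several other ingredients have a history. That the variance of the energy limits the speed of Metropolis-type algorithms was shown in \cite{CPS94}, and the link between non-concave level-set volumes and phase transitions is discussed in \cite{Sk06}. The vector field $\nabla H/|\nabla H|^2$ is the one in Rugh's formula for the microcanonical temperature \cite{Ru97}. Controlling energy fluctuations by averaging over the temperature is standard for spin glasses \cite{Pa13}. The fact that the energy has an explicit law in a well-specified model goes back to Nishimori \cite{Ni81}.

The paper is organized as follows. Section~\ref{sec:level} contains the inequality for the level-set function and its consequences. In Section~\ref{sec:gap} we prove the spectral gap estimate and discuss its sharpness. Section~\ref{sec:mix} is devoted to the two mixing time estimates.

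\section{Regularity of the level-set function}\label{sec:level}

Unless stated otherwise, $\rho=e^{-H}$ is integrable and $L$-smooth. Then
\begin{equation}\label{eq:taylor}
H(x+y)\leq H(x)+\langle\nabla H(x),y\rangle+\tfrac L2|y|^2,\qquad x,y\in\R^d.
\end{equation}
Integrating $e^{-H(x+y)}$ over $y$ gives $Z\geq e^{-H(x)}L^{-d/2}$. Thus $H$ is bounded from below, $h(\pi)\in(-\infty,\infty]$ is well defined, and $\kappa(\rho)\geq1$.

We measure heights on the logarithmic scale and put
\[
S(u):=\{H\leq u\},\qquad V(u):=\lambda_d(S(u))=\ell_\rho(e^{-u}),\qquad w(u):=\frac{e^{-u}V(u)}{Z}.
\]
Let $X\sim\pi$ and let $\xi$ be an independent standard exponential random variable. The \emph{level} $A:=H(X)+\xi$ is distributed as $-\log T_n$ in stationarity. Its law $\mu$ has density $w$, and given $A=u$ the point $X$ is uniform on $S(u)$. Since $Z\geq e^{-u}V(u)$ and $V$ is non-decreasing,
\begin{equation}\label{eq:trivial}
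w(u)\leq1\qquad\text{and}\qquad w(u)\leq e^{v-u}w(v)\quad\text{for }u\leq v.
\end{equation}

\begin{defi}
A pair $(a,\kappa)\in\R\times[1,\infty)$ is \emph{admissible} for $\rho$ if $Ze^{a}\leq(\kappa/L)^{d/2}$. For such a pair we set
\[
\Gamma:=\frac{d}{256\kappa},\qquad\tau:=\frac{\Gamma}{\sqrt d}=\frac{\sqrt d}{256\kappa}.
\]
\end{defi}

Note that $\tau^2\leq\Gamma\leq d$. The pair $(\E_\pi H,\kappa)$ is admissible whenever $\kappa(\rho)\leq\kappa<\infty$.

\begin{thm}\label{thm:three}
Let $\rho$ be $L$-smooth and $(a,\kappa)$ admissible. For $u\leq a+d$, $0\leq s\leq\Gamma/2$ and $\eta=\eta(s):=s^2/(2\Gamma)$ we have
\begin{equation}\label{eq:three}
w(u)\leq e^{-s}w(u+s)+e^{2s^2/\tau^2}\sqrt{w(u-s+\eta)\,w(u+s+\eta)}.
\end{equation}
\end{thm}

\begin{rem}
Apart from the first summand and the shift $\eta$, inequality \eqref{eq:three} bounds the second differences of $\log w$ from \emph{below} by $-4s^2/\tau^2$. Membership in $\Lambda_k$ implies that $\log w$ is concave, which is a bound from above. The upper bound excludes valleys of $w$. The lower bound permits them, but limits their depth in terms of their distance from a peak.
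\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Replacing $H$ by $H(\cdot/\sqrt L)$ changes neither $w$ nor admissibility, so let $L=1$. Denote by $B_t$ the centered closed ball of radius $t$ and put
\[
R:=2\sqrt{\kappa d},\qquad\gamma:=\sqrt\Gamma=\frac d{8R}.
\]
The ball $B_R$ contains a cube of side length $4\sqrt\kappa$. By \eqref{eq:trivial} and admissibility,
\begin{equation}\label{eq:volume}
V(u)\leq Ze^u\leq(e\sqrt\kappa)^d\leq\lambda_d(B_R).
\end{equation}
We split $S(u)$ into a flat part $S_0:=S(u)\cap\{|\nabla H|\leq\gamma\}$ and a steep part $S_1:=S(u)\setminus S_0$.

\emph{The flat part.} Let $t:=s/(2\gamma)$, so that $t\leq\gamma/4\leq R$. By \eqref{eq:taylor}, on $S_0+B_t$ we have $H\leq u+\gamma t+t^2/2\leq u+s$. If $\lambda_d(S_0)>0$, the Brunn--Minkowski inequality and \eqref{eq:volume} give
\[
V(u+s)^{1/d}\geq\lambda_d(S_0)^{1/d}+\lambda_d(B_t)^{1/d}\geq\lambda_d(S_0)^{1/d}\Big(1+\frac tR\Big).
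\]
Since $(1+t/R)^d\geq e^{dt/(2R)}=e^{2s}$, in any case
\begin{equation}\label{eq:flat}
\lambda_d(S_0)\leq e^{-2s}V(u+s).
\end{equation}

\emph{The steep part.} On the open set $O:=\{|\nabla H|>\gamma\}$ define $b:=\nabla H/|\nabla H|^2$. The identity
\[
\bigg|\frac p{|p|^2}-\frac q{|q|^2}\bigg|=\frac{|p-q|}{|p|\,|q|},\qquad p,q\in\R^d\setminus\{0\},
\]
shows that $|b(x)-b(y)|\leq|x-y|/\Gamma$ for all $x,y\in O$. As $s\leq\Gamma/2$, the two maps $\Phi_\pm(x):=x\pm s\,b(x)$ are Lipschitz and injective on $O$. For $x\in S_1$, \eqref{eq:taylor} yields
\[
H(\Phi_\pm(x))\leq H(x)\pm s+\frac{s^2}{2|\nabla H(x)|^2}\leq u\pm s+\eta.
\]
The derivative $Db$ exists almost everywhere on $O$ and has operator norm at most $1/\Gamma$. With $J_\pm:=|\det({\rm Id}\pm sDb)|$ the area formula gives
\[
\int_{S_1}J_\pm\dd x=\lambda_d(\Phi_\pm(S_1))\leq V(u\pm s+\eta).
\]
The terms of first order in $s$ cancel in the product of the Jacobians:
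\[
J_+J_-=\big|\det\big({\rm Id}-s^2(Db)^2\big)\big|\geq\Big(1-\frac{s^2}{\Gamma^2}\Big)^d\geq e^{-2ds^2/\Gamma^2}=e^{-2s^2/\tau^2}.
\]
Here we used that every singular value of ${\rm Id}-s^2(Db)^2$ is at least $1-s^2/\Gamma^2\geq3/4$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:steep}
\lambda_d(S_1)\leq e^{s^2/\tau^2}\int_{S_1}\sqrt{J_+J_-}\dd x\leq e^{s^2/\tau^2}\sqrt{V(u-s+\eta)V(u+s+\eta)}.
\end{equation}
Add \eqref{eq:flat} and \eqref{eq:steep} and multiply by $e^{-u}/Z$. Rewriting the square root in terms of $w$ produces a factor $e^\eta$, and $\eta\leq s^2/\tau^2$.
\end{proof}

Integrating \eqref{eq:three} turns information about the mass of intervals into pointwise bounds on $w$.

\begin{lem}\label{lem:density}
Let $(a,\kappa)$ be admissible.
\begin{enumerate}[(i)]
\item For $u\leq a+d$ we have $w(u)\leq7/\tau$.
\item If $r\geq1$, $v\leq a+r$ and $\mu([v-r,v])\geq\frac12\mu((-\infty,v])$, then
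\[
\mu((-\infty,v])\leq16\,r\,e^{4r^2/\tau^2}\,w(v).
\]
\item If $\tau\geq112$, $0<r\leq\Gamma/12$ and $I:=[a-r,a+2r]$ satisfies $\mu(I)\geq1/2$, then
\[
w(v)\geq\frac{e^{-72r^2/\tau^2}}{192\,r},\qquad v\in I.
\]
\end{enumerate}
\end{lem}

\begin{proof}
(i) Integrate \eqref{eq:three} over $s\in[0,\tau/2]$. There the maps $s\mapsto s+\eta(s)$ and $s\mapsto s-\eta(s)$ have derivatives at least $1$ and $1/2$, respectively. Since $w$ is a probability density, the Cauchy--Schwarz inequality gives $\frac\tau2w(u)\leq1+\sqrt{2e}\leq\frac72$.

For the other two parts we first show that, for $0<r\leq\Gamma/4$ and $v+3r\leq a+d$,
\begin{align}
\mu([v-r,v])&\leq2w(v)+e^{2r^2/\tau^2}\sqrt{r\,w(v)\,\mu((-\infty,v])},\label{eq:left}\\
\mu([v,v+r])&\leq7/\tau+e^{4r^2/\tau^2}\sqrt{r\,w(v)}.\label{eq:right}
\end{align}
For $s\in[0,r]$ the points $u=v-s-\eta(s)$ cover $[v-r,v]$, with $|{\rm d}u/{\rm d}s|\leq5/4$ and $\eta\leq s/8$. By \eqref{eq:trivial} we have $w(u+s)=w(v-\eta)\leq e^{s/8}w(v)$, so \eqref{eq:three} gives
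\[
w(u)\leq e^{-7s/8}w(v)+e^{2r^2/\tau^2}\sqrt{w(v-2s)\,w(v)}.
\]
As $\int_0^r\sqrt{w(v-2s)}\dd s\leq\sqrt{r\mu((-\infty,v])/2}$, integration proves \eqref{eq:left}.

For $s\in[0,4r/3]$ the points $u=v+s-\eta(s)$ cover $[v,v+r]$, with $0<{\rm d}u/{\rm d}s\leq1$ and $u+s\leq v+3r$. By \eqref{eq:three} and (i),
\[
w(u)\leq\frac7\tau e^{-s}+e^{4r^2/\tau^2}\sqrt{w(v)\,w(v+2s)},
\]
and \eqref{eq:right} follows in the same way.

(ii) Write $m:=\mu((-\infty,v])$. If $r\leq\Gamma/4$, then $v+3r\leq a+d$, and one of the two summands on the right-hand side of \eqref{eq:left} is at least $m/4$. In either case the claim follows. If $r>\Gamma/4$, then \eqref{eq:trivial} gives $m/2\leq e^rw(v)$, and $r\leq4r^2/\Gamma\leq4r^2/\tau^2$.

(iii) For $v\in I$ one of the intervals $[v-3r,v]$ and $[v,v+3r]$ has mass at least $1/4$. Since $3r\leq\Gamma/4$ and $v+9r\leq a+d$, we may use \eqref{eq:left} and \eqref{eq:right} with $3r$ in place of $r$. Together with (i) they give
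\[
\frac14\leq\frac{14}\tau+e^{36r^2/\tau^2}\sqrt{3r\,w(v)},
\]
and $14/\tau\leq1/8$.
\end{proof}

\section{Spectral gap estimate}\label{sec:gap}

\begin{thm}\label{thm:gap}
Let $\rho=e^{-H}$ be $L$-smooth with $Z_\beta<\infty$ for all $\beta>0$. Assume that for some $\kappa,K\geq1$
\[
\sup_{0<\beta\leq1}\kappa(\rho^\beta)\leq\kappa\qquad\text{and}\qquad\sup_{\beta>0}\,\min\{1,\beta^2\}\Var_\beta(H)\leq Kd.
\]
Then
\[
\frac{e^{-C\kappa^2K}}{d}\leq\gap(U_\rho)\leq\frac1{1+\Var_\pi H}\leq\frac{C\kappa^2}d.
\]
\end{thm}

Applying the theorem to every power of $\rho$ gives a characterization.

\begin{cor}\label{cor:iff}
For each $d$ let $\rho_d=e^{-H_d}$ be an $L_d$-smooth density on $\R^d$ all of whose powers are integrable, and assume $\sup_{d,\beta}\kappa(\rho_d^\beta)<\infty$. Then
\[
\inf_{d,\beta}\;d\cdot\gap\big(U_{\rho_d^\beta}\big)>0\qquad\Longleftrightarrow\qquad\sup_{d,\beta}\;\frac{\Var_\beta(\beta H_d)}d<\infty.
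\]
\end{cor}

\begin{rem}
Under the remaining assumptions of Theorem~\ref{thm:gap}, the lower bound can be read as a statement about the variance. If $\gap(U_\rho)\leq e^{-\alpha d}/d$ with $\alpha d>C\kappa^2$, then $\Var_\beta(\beta H)\geq c\,\alpha d^2/\kappa^2$ for some $\beta$. For fixed $\alpha$ and $\kappa$, the log-density per coordinate thus fails to concentrate at that temperature.
\end{rem}

\subsection{Reduction to the level distribution}

As in \cite{NRS21}, we pass from functions on $\R^d$ to their averages over slices. For $g\in L_2(\pi)$ and $u>\inf H$ let
\[
\bar g(u):=\frac1{V(u)}\int_{S(u)}g\dd x,\qquad q_g(u):=\int_{S(u)}\big(g-\bar g(u)\big)^2\dd x=\min_{t\in\R}\int_{S(u)}(g-t)^2\dd x.
\]
The last expression shows that $q_g$ is non-decreasing. By Jensen's inequality on $S(u)$,
\begin{equation}\label{eq:increment}
\big(\bar g(v)-\bar g(u)\big)^2\leq\frac{q_g(v)}{V(u)},\qquad\inf H<u\leq v.
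\end{equation}
We have $\bar g(A)=\E[g(X)\mid A]$ and $U_\rho g(x)=\E\,\bar g(H(x)+\xi)$. Thus $\langle g,U_\rho g\rangle_\pi=\int\bar g^2\dd\mu\geq0$, and the Dirichlet form of $U_\rho$ is
\[
\Dir(g):=\langle g,g-U_\rho g\rangle_\pi=\E\Var(g(X)\mid A)=\frac1Z\int_{\inf H}^\infty e^{-u}q_g(u)\dd u.
\]
In particular $\Var_\pi g=\Dir(g)+\Var_\mu\bar g$. Since $U_\rho$ is positive, $\gap(U_\rho)$ is the infimum of $\Dir(g)/\Var_\pi g$ over non-constant $g$.

\begin{lem}\label{lem:cheeger}
If $\min\{\mu((-\infty,v]),\mu([v,\infty))\}\leq D\,w(v)$ for all $v>\inf H$, then
\[
\gap(U_\rho)\geq\frac1{1+e(1+2D)^2}.
\]
\end{lem}

\begin{proof}
The assumption says that the isoperimetric constant of $\mu$ is at least $1/D$, see \cite{BoHo97}. By Cheeger's inequality, $\Var_\mu\varphi\leq4D^2\int(\varphi')^2\dd\mu$ for locally Lipschitz $\varphi$ on $(\inf H,\infty)$. Given $g\in L_2(\pi)$, take $\varphi(u):=\int_u^{u+1}\bar g(v)\dd v$. By \eqref{eq:increment} and the monotonicity of $q_g$, both $\varphi'(u)^2$ and $(\varphi(u)-\bar g(u))^2$ are at most $q_g(u+1)/V(u)$ for almost every $u$. The integral of this bound w.r.t.\ $\mu$ is at most $e\,\Dir(g)$. The triangle inequality in $L_2(\mu)$ now gives $\Var_\mu\bar g\leq e(1+2D)^2\Dir(g)$.
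\end{proof}

To verify the assumption of the lemma at a level $v$, we move to the temperature at which $v$ is the median.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $a:=\E_\pi H$, so that $(a,\kappa)$ is admissible.

\emph{Upper bounds.} The quantity $\Dir(H)=\E\Var(H(X)\mid A)$ is at most the mean squared error of the best affine prediction of $H(X)$ from $A$. This error equals $\Var_\pi H/(1+\Var_\pi H)$, which gives the first upper bound. For the second we show that $1+\Var_\pi H=\Var A\geq c\tau^2$. This is clear for $\tau\leq28$. Otherwise the interval of radius $\tau/28$ around $\E A=a+1$ lies below $a+d$. By Lemma~\ref{lem:density}(i) it has mass at most $1/2$, so that $\Var A\geq\frac12(\tau/28)^2$.

\emph{Lower bound.} Put $\sigma:=\sqrt{2Kd}$, $r:=3\sigma$ and $D_0:=16re^{4r^2/\tau^2}$. Let $\mu_\beta$ be the law of $H(X)+\xi/\beta$ for $X\sim\pi_\beta$. Its density is
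\[
w_\beta(u)=\frac{\beta e^{-\beta u}V(u)}{Z_\beta}\leq\beta.
\]
Fix $v>\inf H$. The continuous function $\beta\mapsto\mu_\beta((-\infty,v])$ is at most $\beta(v-\inf H)$. It tends to $1$ as $\beta\to\infty$, because $V$ is positive on $(\inf H,v)$. Hence we can choose $\beta$ with $\mu_\beta((-\infty,v])=1/2$.

We use the following fact. For a distribution with a density and variance at most $\sigma^2$, a median $m$ is within $\sigma$ of the mean. By Chebyshev's inequality $[m-r,m]$ then has mass at least $1/4$. There are two cases.

\begin{enumerate}
\item Let $\beta\geq1$. The variance of $\mu_\beta$ is $\Var_\beta H+\beta^{-2}\leq\sigma^2$, so that $\mu_\beta([v-r,v])\geq\frac12\mu_\beta((-\infty,v])$. The ratio $w/w_\beta$ is proportional to $e^{(\beta-1)u}$ and hence non-decreasing. Therefore $\mu$ satisfies the same inequality, and the mean of $\mu_\beta$ is at most the mean $a+1$ of $\mu$. In particular $v\leq a+1+\sigma\leq a+r$. Lemma~\ref{lem:density}(ii) gives $\mu((-\infty,v])\leq D_0w(v)$.

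\item Let $\beta<1$. The pair $(\beta\E_\beta H,\kappa)$ is admissible for $\rho^\beta$. The level $\beta H(X)+\xi$ of $\rho^\beta$ has density $w_\beta(\cdot/\beta)/\beta$, variance at most $\sigma^2$ and median $\beta v\leq\beta\E_\beta H+r$. Lemma~\ref{lem:density}(ii), applied to $\rho^\beta$, gives $w_\beta(v)\geq\beta/(2D_0)$. Consequently
\[
\frac{\mu([v,\infty))}{w(v)}=\int_v^\infty e^{-(1-\beta)(u-v)}\frac{w_\beta(u)}{w_\beta(v)}\dd u\leq\frac{2D_0}\beta\min\Big\{\frac12,\frac\beta{1-\beta}\Big\}\leq3D_0.
\]
\end{enumerate}
Thus Lemma~\ref{lem:cheeger} applies with $D=3D_0$. Since $r^2=18Kd$ and $r^2/\tau^2\leq C\kappa^2K$, we obtain $1/\gap(U_\rho)\leq CKd\,e^{C\kappa^2K}$. As $\kappa,K\geq1$, the factor $CK$ can be absorbed into the exponential.
\end{proof}

\subsection{Examples}

The first example is a class of densities for which the assumptions can be checked without knowing anything about the modes.

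\begin{example}\label{ex:lowrank}
Write $x=(y,z)\in\R^k\times\R^{d-k}$ with $1\leq k\leq d$ and let $H(x)=H_1(y)+|z|^2/2$. Assume that $\rho$ is $L$-smooth with $L\geq1$, that $\min H_1=0$, and that $H_1(y)\geq|y|^2/8-B$ for some $B\geq2$. Up to an additive constant, this covers every $L$-smooth posterior with standard normal prior whose negative log-likelihood depends only on $y$, is non-negative, and is at most $B$ at the origin. Put $k_*:=k\log(4LB)$.

Let $N_k:=\int_{\R^k}e^{-|y|^2/2}\dd y$ and $\beta':=\min\{\beta/2,1/B\}$. By \eqref{eq:taylor} at a minimizer and by the growth condition,
\[
\int e^{-\beta H_1}\dd y\geq N_k(\beta L)^{-k/2},\qquad\int e^{-\beta H_1/2}\dd y\leq\int e^{-\beta'H_1}\dd y\leq eN_k(4/\beta')^{k/2}.
\]
Hence $\log\E_\beta e^{\beta H_1/2}\leq k_*(1+\log_+\beta)$, and Markov's inequality gives $\E_\beta(\beta H_1)^2\leq Ck_*^2(1+\log_+\beta)^2$. The Gaussian factor has heat capacity $(d-k)/2$. For $\beta\leq1$ the same estimates give $h(\pi_\beta)\leq\frac d2\log(C/\beta)+Ck_*$. So Theorem~\ref{thm:gap} applies with
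\begin{equation}\label{eq:lowrank}
K=C\Big(1+\frac{k_*^2}d\Big),\qquad\kappa=CLe^{Ck_*/d}.
\end{equation}
If $k_*\leq\sqrt d$, then $\gap(U_\rho)\geq e^{-CL^2}/d$, whatever the number and the depths of the local minima of $H_1$.
\end{example}

The exponential dependence on $K$ cannot be improved.

\begin{example}\label{ex:sharp}
Fix a smooth $\chi\colon\R\to[0,1]$ which equals $1$ on $(-\infty,3/2]$ and $0$ on $[5/2,\infty)$. In Example~\ref{ex:lowrank} take $\sqrt d\leq k\leq d$ and
\[
H_1(y)=k\,\varphi(|y|^2/k),\qquad\varphi(t)=\chi(t)\frac t2+(1-\chi(t))\Big(\frac t8+\log2\Big).
\]
Here $L$ is an absolute constant and $B=2$. By \eqref{eq:lowrank} we may take $\kappa=C$ and $K=Ck^2/d$.

Let $g_1,g_2$ be the densities of $\mathcal N(0,{\rm Id})$ and $\mathcal N(0,4\,{\rm Id})$ on $\R^k$. The function $e^{-H_1}/N_k$ is at most $g_1+g_2$. It equals $g_1$ for $|y|^2\leq3k/2$ and $g_2$ for $|y|^2\geq5k/2$. By the tail bounds for $\chi^2$-distributions, each of the two events
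\[
|H-d/2|\leq k/5\qquad\text{and}\qquad|H-d/2-k\log2|\leq k/5
\]
has $\pi$-probability at least $1/2-Ce^{-ck^2/d}$. Let $v:=(d+k\log2)/2$ and let $f$ be the indicator function of $\{H\leq v\}$. Then $\Dir(f)$ is the stationary probability of a step from $\{H\leq v\}$ to its complement. Hence
\[
\Dir(f)\leq\Prob\big(H(X)\leq v<A\big)\leq\pi\big(v-k/10<H\leq v\big)+e^{-k/10}\leq Ce^{-ck^2/d}.
\]
It follows that $\gap(U_\rho)\leq Ce^{-cK}$. For $K$ between $C\log d$ and order $d$, this matches Theorem~\ref{thm:gap} up to the constant in the exponent.
\end{example}

\section{Mixing time estimate}\label{sec:mix}

The spectral gap is sensitive to regions of arbitrarily small mass, which is why Theorem~\ref{thm:gap} involves all temperatures. For starting points with a typical value of $H$, only the temperature of the target matters. In the following two settings the required concentration of $H$ holds automatically.

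\begin{thm}\label{thm:most}
Let $\rho=e^{-H}$ be integrable and $L$-smooth with $\kappa(\rho)\leq\kappa<\infty$. Let $\delta\in(0,1)$ and $K:=2\delta^{-1}\log(3\kappa)$. There is a set $J\subseteq[1,2]$ with $\lambda_1(J)\geq1-\delta$ such that the following holds for every $\beta\in J$ and every $\eps\in(0,1/2]$ with $d\geq C\kappa^4K\log(1/\eps)$. The set
\[
M:=\Big\{x\in\R^d\;\Big|\;\beta\,|H(x)-\E_\beta H|\leq6\sqrt{Kd\log(1/\eps)}\Big\}
\]
satisfies $\pi_\beta(M)\geq1-\eps$, and
\[
\sup_{x\in M}\Vert U_{\rho^\beta}^n(x,\cdot)-\pi_\beta\Vert_{\rm tv}\leq\eps\qquad\text{for all }n\geq d\,\eps^{-C\kappa^2K}.
\]
For $n\leq cd/\kappa^2$ the distance is at least $1/2$ for all $x$ in a set of $\pi_\beta$-probability at least $1/2$.
\end{thm}

For the second setting let $p_0$ and $p_1$ be log-concave probability densities on $\R^d$ and $\R^m$, with entropies $h(p_0)$ and $h(p_1)$. Let $F\colon\R^d\to\R^m$ be measurable. We observe $Y=F(X)+\Xi$, where $X\sim p_0$ and $\Xi\sim p_1$ are independent. The posterior $\pi^y$ given $Y=y$ has the unnormalized density
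\[
\rho_y(x)=e^{-H_y(x)}:=p_0(x)\,p_1(y-F(x)).
\]

\begin{thm}\label{thm:bayes}
Assume that $\rho_y$ is $L$-smooth for every $y$, and put
\[
\kappa:=\max\{1,Le^{2h(p_0)/d}\},\qquad K:=\frac{d+m}d,\qquad a:=h(p_0)+h(p_1).
\]
Let $\eps\in(0,1/2]$ and $d\geq C\kappa^4K\log(1/\eps)$. With probability at least $1-\eps$ over $Y$, we have
\[
\Vert\nu U_{\rho_Y}^n-\pi^Y\Vert_{\rm tv}\leq\eps\qquad\text{for all }n\geq d\,\eps^{-C\kappa^2K}
\]
if $\nu$ is the uniform distribution on the slice $\{\rho_Y\geq e^{-a}\}$, or the point mass at any $x$ with $|H_Y(x)-a|\leq6\sqrt{Kd\log(1/\eps)}$.
\end{thm}

\subsection{Convergence from a typical level}

Both theorems follow from one proposition, which we formulate for hybrid slice samplers as well. Let $(P_u)$ be a measurable family of transition kernels, where $P_u$ acts on $S(u)$ and is reversible and positive semi-definite w.r.t.\ the uniform distribution. The hybrid slice sampler has the kernel $P(x,\cdot):=\E\,P_{H(x)+\xi}(x,\cdot)$. It is reversible and positive semi-definite w.r.t.\ $\pi$, and its Dirichlet form is the $\mu$-average of the Dirichlet forms of the $P_u$, see \cite[Lemmas~10 and~17]{PRSW24}.

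\begin{prop}\label{prop:mix}
Let $\rho$ be $L$-smooth and $(a,\kappa)$ admissible. Let $2\leq r\leq cd/\kappa^2$ and assume $\alpha:=\pi(|H-a|>r)\leq1/4$. Put $N:=d\exp(C\kappa^2r^2/d)$. Then the following holds for $n\geq1$.
\begin{enumerate}[(i)]
\item If $\nu$ is the uniform distribution on $S(a)$, or the point mass at some $x$ with $|H(x)-a|\leq r$, then
\[
\Vert\nu U_\rho^n-\pi\Vert_{\rm tv}\leq\alpha+2e^{-r}+\sqrt{N/n}.
\]
\item If $P_u$ has spectral gap at least $\theta>0$ whenever $|u-a|\leq3r$, then for every $\nu\ll\pi$
\[
\Vert\nu P^n-\pi\Vert_{\rm tv}\leq\Big\Vert\frac{{\rm d}\nu}{{\rm d}\pi}-1\Big\Vert_{L_2(\pi)}\Big(\alpha+e^{-r}+\frac N{\theta n}\Big)^{1/2}.
\]
\item If $n\leq cd/\kappa^2$, then $\Vert U^n_\rho(x,\cdot)-\pi\Vert_{\rm tv}\geq1/2$ for all $x$ in a set of $\pi$-probability at least $1/2$.
\end{enumerate}
\end{prop}

For (i) we bound the oscillation of a function by its Dirichlet form, as in resistance estimates for recurrent random walks \cite{BCK05}.

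\begin{proof}
For small enough $c$ the condition on $r$ implies $\tau\geq112$ and $r\leq\Gamma/12$. The interval $I:=[a-r,a+2r]$ satisfies $\mu(\R\setminus I)\leq\alpha+e^{-r}\leq1/2$. By Lemma~\ref{lem:density}(iii) we have $w\geq w_0:=e^{-72r^2/\tau^2}/(192r)$ on $I$. In particular $V>0$ on $I$, so that $\bar g$ and $q_g$ are defined and \eqref{eq:increment} holds there. For $g\in L_2(\pi)$ let
\[
\Dir_I(g):=\frac1Z\int_{a-r}^{a+3r}e^{-t}q_g(t)\dd t\leq\Dir(g).
\]
If $u\in I$ and $u\leq v\leq u+1$, then \eqref{eq:increment} and the monotonicity of $q_g$ give
\[
\big(\bar g(v)-\bar g(u)\big)^2\leq\frac{q_g(u+1)}{V(u)}\leq\frac{e^2}{w_0}\cdot\frac1Z\int_{u+1}^{u+2}e^{-t}q_g(t)\dd t.
\]
Two points $u<v$ of $I$ are joined by at most $3r+1$ steps $u,u+1,u+2,\dots,v$. The corresponding intervals of integration do not overlap and lie in $[a-r,a+3r]$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:osc}
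\sup_{u,v\in I}\big(\bar g(v)-\bar g(u)\big)^2\leq N_0\,\Dir_I(g),\qquad N_0:=\frac{e^2(3r+1)}{w_0}.
\end{equation}
Moreover, $1+N_0\leq10^4r^2e^{72r^2/\tau^2}\leq10^4\tau^2e^{73r^2/\tau^2}\leq N$ for a suitable $C$. Now let $f\colon\R^d\to[0,1]$ be measurable.

(i) Let $g:=U_\rho^{n-1}f$. Then $0\leq g\leq1$ and $\E\,\bar g(A)=\E_\pi f$. The spectral theorem gives
\[
\Dir(g)\leq\sup_{t\in[0,1]}t^{2n-2}(1-t)\leq\frac1n.
\]
We have $U_\rho^nf(x)=\E\,\bar g(H(x)+\xi)$, and $H(x)+\xi\in I$ with probability at least $1-e^{-r}$. Hence, by \eqref{eq:osc},
\[
|U_\rho^nf(x)-\E_\pi f|\leq e^{-r}+\mu(\R\setminus I)+\sqrt{N_0/n}.
\]
If $\nu$ is uniform on $S(a)$, take $g:=U_\rho^nf$. Then $\int U^n_\rho f\dd\nu=\bar g(a)$ with $a\in I$, and the same argument applies.

(ii) Let $g:=P^nf$. The formula for the Dirichlet form of $P$ and the spectral theorem give $\theta\,\Dir_I(g)\leq\langle g,g-Pg\rangle_\pi\leq1/n$. Conditioning on $A$ and using \eqref{eq:osc}, we obtain
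\[
\Var_\pi g\leq\E\big(g(X)-\bar g(a)\big)^2\leq\mu(\R\setminus I)+(1+N_0)\Dir_I(g).
\]
The Cauchy--Schwarz inequality in $L_2(\pi)$ yields the claim.

(iii) Let $(X_j)_{j\geq0}$ be the stationary chain with kernel $U_\rho$. For a bounded $1$-Lipschitz function $\psi$ we have
\[
\Dir(\psi\circ H)\leq\E\big(\psi(H(X))-\psi(A-1)\big)^2\leq\E(\xi-1)^2=1.
\]
Since $1-t^n\leq n(1-t)$ on $[0,1]$, it follows that $\E(\psi(H(X_n))-\psi(H(X_0)))^2\leq2n$. By Fatou's lemma, $\E(H(X_n)-H(X_0))^2\leq2n$. Thus, on a set of $\pi$-probability at least $1/2$, both $|H(x)-a|\leq r$ and $\E[(H(X_n)-H(x))^2\mid X_0=x]\leq8n$ hold.

For such $x$ the set $M_x:=\{|H-H(x)|\leq6\sqrt n\}$ satisfies $U_\rho^n(x,M_x)\geq7/9$. On the other hand, $H(x)+7\sqrt n\leq a+d$, so Lemma~\ref{lem:density}(i) gives
\[
(1-e^{-1})\,\pi(M_x)\leq\mu\big([H(x)-6\sqrt n,\,H(x)+6\sqrt n+1]\big)\leq91\sqrt n/\tau.
\]
For small enough $c$ this implies $\pi(M_x)\leq1/4$, and $7/9-1/4\geq1/2$.
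\end{proof}

\subsection{Proofs of the mixing time results}

In both proofs we take $r:=6\sqrt{Kd\log(1/\eps)}$. For large enough $C$, the assumption $d\geq C\kappa^4K\log(1/\eps)$ ensures that
\[
6\log(1/\eps)\leq r\leq d/4
\]
and that $r$ is in the range of Proposition~\ref{prop:mix} with $3\kappa$ in place of $\kappa$. Then $2e^{-r}\leq\eps/4$. Also $N\leq d\,\eps^{-C\kappa^2K}$, so that, after enlarging $C$, $\sqrt{N/n}\leq\eps/2$ for $n\geq d\,\eps^{-C\kappa^2K}$. It therefore suffices to show that $(a,3\kappa)$ is admissible and that $\alpha\leq\eps/4$.

\begin{proof}[Proof of Theorem~\ref{thm:most}]
Here $a:=\beta\E_\beta H$. Since $H$ is bounded from below and $\E_\pi H<\infty$, the functions $\Psi(\beta):=\log Z_\beta$ and $h(\pi_\beta)=\Psi(\beta)+\beta\E_\beta H$ are continuous on $[1,\infty)$ and smooth on $(1,\infty)$. There
\[
\Psi'(\beta)=-\E_\beta H,\qquad\Psi''(\beta)=\Var_\beta H,\qquad\frac{\rm d}{{\rm d}\beta}h(\pi_\beta)=-\beta\Psi''(\beta).
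\]
The entropy decreases, so $\kappa(\rho^\beta)\leq\beta\kappa$ and $(a,3\kappa)$ is admissible for $\rho^\beta$ when $\beta\in[1,2]$. Smoothness limits how much it can decrease. Indeed, $\kappa(\rho^3)\geq1$ gives
\[
\int_1^3\Psi''(\beta)\dd\beta\leq h(\pi_1)-h(\pi_3)=\frac d2\log\frac{3\kappa(\rho)}{\kappa(\rho^3)}\leq\frac d2\log(3\kappa)=\frac{Kd\delta}4.
\]
Call $\beta$ bad if it lies in an interval on which the average of $\Psi''\mathbf 1_{(1,3)}$ exceeds $Kd$. By the Hardy--Littlewood maximal inequality, which on $\R$ holds with constant $2$, the bad points have measure at most $\delta/2$. Let $J$ consist of the points of $[1+\delta/2,2]$ which are not bad.

For $\beta\in J$ and $|s|\leq\delta/2$ we have $|\Psi'(\beta-s)-\Psi'(\beta)|\leq Kd|s|$, and therefore
\[
\log\E_\beta e^{s(H-\E_\beta H)}=\Psi(\beta-s)-\Psi(\beta)+s\Psi'(\beta)\leq\frac{Kds^2}2.
\]
We may take $s=\pm r/(2Kd)$, because $r\leq d\leq Kd\delta$. Since $\beta\leq2$, Markov's inequality gives
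\[
\alpha\leq\pi_\beta\big(|H-\E_\beta H|>r/2\big)\leq2e^{-r^2/(8Kd)}=2\eps^{9/2}\leq\eps/4.
\]
Parts (i) and (iii) of Proposition~\ref{prop:mix}, applied to $\rho^\beta$, finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bayes}]
We use the following result of Fradelizi, Madiman and Wang \cite{FMW16}. If $W$ has a log-concave density $p$ on $\R^j$, then
\[
\log\E\exp\big(s(-\log p(W)-h(p))\big)\leq j\big(-s-\log(1-s)\big),\qquad s<1.
\]
The right-hand side is at most $js^2$ for $|s|\leq1/2$. For $j\leq Kd$ we choose $s=\pm r/(2Kd)$. This shows that each of the events $\pm(-\log p(W)-h(p))>r$ has probability at most $e^{-r^2/(4Kd)}=\eps^9$.

The forward map cancels in $H_Y(X)=-\log p_0(X)-\log p_1(\Xi)$. The vector $(X,\Xi)$ has a log-concave density on $\R^{d+m}$ with entropy $a$, and given $Y$ the law of $X$ is $\pi^Y$. Hence
\[
\E\,\pi^Y\big(|H_Y-a|>r\big)=\Prob\big(|H_Y(X)-a|>r\big)\leq2\eps^9.
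\]
By Markov's inequality, $\alpha\leq\eps/4$ except with probability $8\eps^8$.

The normalizing constant $Z(y):=\int\rho_y\dd x$ is the density of $Y$. Therefore
\[
\E\,\frac{Z(Y)}{p_1(\Xi)}\leq\int\!\!\int p_0(x)Z(y)\dd y\dd x=1,
\]
and $Z(Y)\leq e^rp_1(\Xi)$ except with probability $e^{-r}\leq\eps^6$. Further, $p_1(\Xi)\leq e^{r-h(p_1)}$ except with probability $\eps^9$. When both bounds hold,
\[
Z(Y)e^a\leq e^{h(p_0)+2r}\leq e^{h(p_0)+d/2}\leq(3\kappa/L)^{d/2},
\]
that is, $(a,3\kappa)$ is admissible for $\rho_Y$. Since $8\eps^8+\eps^6+\eps^9\leq\eps$, Proposition~\ref{prop:mix}(i) yields the theorem.
\end{proof}

\begin{rem}\label{rem:hybrid}
The two proofs also verify the assumptions on $\rho$ in Proposition~\ref{prop:mix}(ii). So, in the setting of either theorem, consider a hybrid slice sampler whose kernels $P_u$ have spectral gap at least $\theta$ for $|u-a|\leq3r$. After $\theta^{-1}d\,\eps^{-C\kappa^2K}$ steps its total variation distance to the target is at most $\sqrt\eps$ times the $L_2$-distance of the initial density from $1$. Only the slices in a window of $O(\sqrt d)$ levels need to be explored well.
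\end{rem}

\subsection{Further examples}

We first give a nonlinear model to which Theorem~\ref{thm:bayes} applies. Then we show that the restrictions in Theorem~\ref{thm:most} are needed.

\begin{example}
Let $p_0$ be the standard normal density and let $\Xi$ have independent standard logistic coordinates. Let $F(x)_i=\varphi((Wx)_i)$, where $W\in\R^{m\times d}$ and $\varphi$ has bounded first and second derivatives, for instance $\varphi=\cos$. The negative logarithm of the logistic density has first and second derivatives bounded by $1$. Hence every $\rho_y$ is $L$-smooth with
\[
L=1+\Vert W\Vert_{\rm op}^2\big(\Vert\varphi'\Vert_\infty^2+\Vert\varphi''\Vert_\infty\big),
\]
and $\kappa\leq18L$. For fixed $\varphi$ and $\eps$, and bounded $m/d$ and $\Vert W\Vert_{\rm op}$, Theorem~\ref{thm:bayes} gives convergence in $O(d)$ steps. No identifiability of the parameter is required.
\end{example}

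\begin{example}
Take $k=d$ in Example~\ref{ex:sharp}. Both sides of the level $v$ have mass close to $1/2$, and the stationary chain changes sides with probability at most $Ce^{-cd}$ per step. So from most starting points it needs exponentially many steps. Thus, for large $d$, $\beta=3/2$ is an exceptional value in Theorem~\ref{thm:most} applied to $\rho^{2/3}$.

On $\{H\leq v\}$ and on the two events of Example~\ref{ex:sharp} we have $0\leq H\leq2d$. Passing from $\rho$ to $\rho^\beta$ changes ratios of masses within this range by a factor of at most $e^{2|\beta-1|d}$. Hence the bottleneck at $v$ stays exponentially small, relative to the mass of either side, for all $\beta$ in a fixed neighborhood of $1$. Therefore Theorem~\ref{thm:most} cannot hold for all starting points, nor can it be turned into a bound of order $1/d$ on the spectral gap at most temperatures.
\end{example}

\begin{example}
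Smoothness cannot be omitted. Take disjoint sets $D_j\subset\R^d$, $j\in\mathbb Z$, of volume $\exp(j\sqrt d-j^2/2)$. Let $\rho=e^{-j\sqrt d}$ on $D_j$ and $\rho=0$ elsewhere. Under $\pi_\beta$ the index $j$ has weights proportional to $\exp(-(j-(1-\beta)\sqrt d)^2/2)$. Thus $\Var_\beta H\leq Cd$ for every $\beta$, and the largest of the probabilities $\pi_\beta(D_j)$ lies between $1/3$ and $1/2$. The index can increase only if $\xi\geq\beta\sqrt d$. By reversibility, the stationary chain changes it with probability at most $2e^{-\beta\sqrt d}$. So for every $\beta\geq1$ the spectral gap is at most $Ce^{-\sqrt d}$, and from most starting points at least of order $e^{\sqrt d}$ steps are needed.
\end{example}

\end{document}
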